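# Pure Exploration with Replicable Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a pure exploration problem has several correct answers, two runs of the same algorithm may return different ones. We find the exact asymptotic cost of making them agree, for every problem with finitely many answers, exponential family arms and a full-dimensional compact convex set of models. At error probability $\delta$ and disagreement probability $\rho$, the cost is a sum of two terms. One is a characteristic time multiplied by $\log(1/\delta)$. The other is proportional to $1/\rho$ and to the squared surface density of a random partition of the models. We prove the lower bound for all adaptive algorithms and match it, constants included. In particular, replicability is asymptotically free if and only if $\rho\log(1/\delta)\to\infty$.

## 1 Introduction

A pure exploration algorithm samples the arms of a bandit until it can answer a question about them. Many questions admit several correct answers: any nearly best treatment will do, or any arm below a threshold. Degenne and Koolen (2019) showed that such a question takes $T^*(\mu)\log(1/\delta)$ samples, where $T^*(\mu)$ is the characteristic time of the answer that is easiest to certify. Their algorithm reaches this bound by choosing one such answer and sticking to it.

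That commitment holds within one run. Two laboratories following the same protocol may still report different answers, because a tie-breaking rule fixed in advance has a boundary, and near that boundary the noise decides. A protocol that includes a public random seed can avoid this. Following Impagliazzo et al. (2022), call an algorithm *$\rho$-replicable* if two runs with the same seed and independent data disagree with probability at most $\rho$. We ask what replaces $T^*$ when different runs must stick to the same answer.

**Our contribution.** The relevant object is a random map $\sigma$ that assigns a correct answer to every model. Let $t_\sigma(\mu)$ be the mean characteristic time of the answer $\sigma(\mu)$. Let $s_\sigma(\mu)$ be the rate at which that answer changes when one arm is moved, summed over the arms. We prove that the attainable expected sample sizes are, to first order and uniformly in $\mu$, exactly those above a function of the form
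$$
t_\sigma(\mu)\log\frac1\delta\;+\;\frac{c_*\,s_\sigma(\mu)^2}{\rho},
$$
where $c_*$ is a universal constant (Theorem 7). Write $S$ for the smallest possible value of $\sup_\mu s_\sigma(\mu)$. We also obtain the following.

- Under a hard limit on the number of samples, the optimal limit is $(4/\pi+o(1))\,S^2/\rho^2$.
- In every non-trivial problem, the rate $T^*(\mu)\log(1/\delta)$ remains uniformly attainable if and only if $\rho\log(1/\delta)\to\infty$.
- The quantity $S$ adds over independent problems, and it grows at most logarithmically in the number of answers. Table 1 gives examples.

| Problem | Correct answers | $S$ |
|---|---|---|
| $\epsilon$ Minimum Threshold | lo if $\min_k\mu_k\le\gamma+\epsilon$; hi if $\min_k\mu_k\ge\gamma-\epsilon$ | $1/(2\epsilon)$ |
| $\epsilon$ Best Arm | any $k$ with $\mu_k\ge\max_j\mu_j-\epsilon$ | $(\log K+O(\log\log K))/\epsilon$ |
| $\epsilon$ Thresholding | a label for each arm: lo if $\mu_k\le\gamma+\epsilon$; hi if $\mu_k\ge\gamma-\epsilon$ | $K/(2\epsilon)$ |

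*Table 1: Three problems on $K$ Gaussian arms with means in a large cube.*

**Related work.** Characteristic times for single-answer bandit problems were developed by Garivier and Kaufmann (2016). The multiple-answer theory has been extended to infinitely many answers and to finite-confidence guarantees by Poiani et al. (2025a,b). Degenne and Serré (2026) study first-order rates in general models. These works do not require runs to agree.

The closest work is by Hopkins et al. (2024). They connect replicable mean estimation to tilings of small surface area, and show that sequential sampling lowers the expected cost for a coin from order $\rho^{-2}$ to $\rho^{-1}$. For many coins they prove a lower bound, up to logarithms, against non-adaptive algorithms. Aamand et al. (2025) settle a single coin up to constant factors. Hopkins et al. (2025) find an $\epsilon$-best arm replicably with $O(K\log^3(K/\delta)/(\rho\epsilon)^2)$ samples and prove lower bounds for reinforcement learning. Banihashem et al. (2026) study composition. Esfandiari et al. (2023), Komiyama et al. (2024) and Deb and Banerjee (2026) replicate the whole action sequence in regret minimisation. These bounds hold at finite $\rho$, whereas ours are asymptotic. To our knowledge, neither a formula for general problems nor a sharp constant for any one problem was known.

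Our lower bound adapts the slicing method for phase transitions (Modica and Mortola, 1977; Baldo, 1990; Braides, 1998). The problem defining $c_*$ is a relative of the sequential sign test of Chernoff (1961). A squared boundary density also governs Bayesian best arm identification (Jang et al., 2024), where the boundary is fixed by the problem.

## 2 Notations

The $K$ arms belong to a regular one-parameter canonical exponential family. We index it by the increasing function of the mean for which the Fisher information equals one. This parameter ranges over an open interval $\mathcal O$. It is the mean for unit-variance Gaussians, and $2\arcsin\sqrt p$ for a Bernoulli arm of mean $p$. The KL divergence is $d(x,y)$, and $\|\cdot\|$ is the supremum norm.

The set of models $\mathcal M\subset\mathcal O^K$ is compact and convex with non-empty interior. The set of answers $\mathcal I$ is finite, and the sets $i^*(\mu)\subseteq\mathcal I$ of correct answers are arbitrary. Constants $c,C$ may depend on the problem and on the objects held fixed, but never on $\mu$, $\rho$ or $\delta$.

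**Algorithms.** An algorithm draws a seed $\omega\in[0,1]$ and is then deterministic. It samples arms adaptively, stops at an almost surely finite time $\tau$, and returns $\hat\imath$. It is *$\delta$-correct* if $\mathbb P_\mu(\hat\imath\notin i^*(\mu))\le\delta$ for all $\mu\in\mathcal M$. Put
$$
p_i(\mu)=\mathbb P_\mu(\hat\imath=i\mid\omega),\qquad q(\mu)=1-\sum_i p_i(\mu)^2 .
$$
The algorithm is *$\rho$-replicable* if $\mathbb E\,q(\mu)\le\rho$ for all $\mu\in\mathcal M$. Note that
$$
\min(p_i,1-p_i)\le 2p_i(1-p_i)\le q. \tag{1}
$$
Randomness private to each run can be moved into the seed, since by Jensen's inequality this only lowers the disagreement.

**Divergences.** Let $\neg i=\{\lambda\in\mathcal M: i\notin i^*(\lambda)\}$, and define
$$
D(\mu,\neg i)=\max_{w\in\triangle_K}\inf_{\lambda\in\neg i}\sum_k w_k\,d(\mu_k,\lambda_k),\qquad T_i(\mu)=\frac1{D(\mu,\neg i)},\qquad T^*=\min_iT_i .
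$$
Let $\Delta_i(\mu)=\inf_{\lambda\in\neg i}\|\mu-\lambda\|$. On compact sets $d$ is smooth and comparable to $(x-y)^2$. Hence $D(\cdot,\neg i)$ is locally Lipschitz on $\mathcal O^K$ and vanishes exactly where $\Delta_i$ does.

We exclude two degenerate cases. Every $\neg i$ is non-empty, as otherwise no sample is needed. Also $T^*$ is finite on $\mathcal M$, which means that $\Delta_*:=\min_{\mu\in\mathcal M}\max_i\Delta_i(\mu)>0$.

**Selections.** A *selection* is a jointly measurable random map $\sigma:\mathcal M\to\mathcal I$ such that, for some $C$ and all $\mu,\lambda\in\mathcal M$,
$$
\mathbb P\big(\sigma(\mu)\in i^*(\mu)\big)=1,\qquad \mathbb P\big(\sigma(\mu)\ne\sigma(\lambda)\big)\le C\|\mu-\lambda\| .
$$
Its *time* is $t_\sigma(\mu)=\mathbb E\,T_{\sigma(\mu)}(\mu)$. Its *sensitivity* at an interior point is $s_\sigma=\sum_ks_{\sigma,k}$, where
$$
s_{\sigma,k}(\mu)=\liminf_{h\downarrow0}\tfrac1h\,\mathbb P\big(\sigma(\mu)\ne\sigma(\mu+he_k)\big).
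$$

**Sign tests.** A *sign test* observes a Brownian motion $B$ with unknown drift $x\in\mathbb R$, stops at a bounded time $\theta$, and outputs $\phi\in\{0,1\}$. It may randomise, provided $\mathbb P(\theta\le t,\phi=j\mid B)$ depends only on the path up to time $t$. With $p(x)=\mathbb P_x(\phi=1)$, we require that the error $|p(x)-\mathbb 1\{x>0\}|$ be integrable over $\mathbb R$. Define
$$
\mathsf T=\int_{\mathbb R}\mathbb E_x[\theta]\,dx,\qquad \mathsf Q=\int_{\mathbb R}2p(x)(1-p(x))\,dx,\qquad c_*=\inf_{\text{sign tests}}\mathsf T\mathsf Q .
$$

**Lemma 1.** *We have $2\le c_*<\infty$. A sign test with $\theta\le H$ has $\mathsf Q\ge2/\sqrt{\pi H}$, with equality for the test that returns the sign of $B_H$.*

The proof is in Appendix A.

## 3 Lower Bound

A selection can be made constant near any one model, but not near all of them. We therefore describe which sample sizes are attainable on all models together. A *budget* is a continuous function $b:\mathcal M\to(0,\infty)$. For $\kappa\ge0$, with the convention $0\cdot\infty=0$, let
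$$
V_\kappa(b)=\inf_\sigma\ \operatorname*{ess\,sup}_{\mu\in\mathcal M}\ \frac{\kappa\,t_\sigma(\mu)+c_*\,s_\sigma(\mu)^2}{b(\mu)},\qquad S=\inf_\sigma\ \operatorname*{ess\,sup}_{\mu\in\mathcal M}\ s_\sigma(\mu).
$$

**Theorem 2.** *Consider $\delta$-correct, $\rho$-replicable algorithms as $\rho,\delta\to0$.*

*(a) If $\rho\log(1/\delta)\to\kappa\in[0,\infty)$, then for every budget $b$,*
$$
\liminf\ \sup_{\mu\in\mathcal M}\frac{\rho\,\mathbb E_\mu[\tau]}{b(\mu)}\ \ge\ V_\kappa(b).
$$

*(b) If the algorithms never use more than $N$ samples, then $\liminf\rho^2N\ge\frac4\pi S^2$.*

The proof is in Appendix B. It first shows that the outputs converge, along a subsequence, to a selection. Certifying the selected answer accounts for the term $t_\sigma$. The second term comes from the seeds, of probability about $\rho$, that put a boundary within distance $\rho$ of $\mu$. These runs last about $\rho^{-2}$ rounds. The two costs add because they are incurred on different time scales.

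The main difficulty is that the sampling rule is arbitrary. We handle it by restricting to lines whose direction is a vector of signs. Along such a line all arms are equally informative, and any algorithm reduces to a sign test.

**Lemma 3.** *Let $v\in\{-1,1\}^K$, and let $J$ be an open interval with $\mu_0+xv\in\mathcal M$ for $x\in J$. Let $\rho_n\to0$ and consider a sequence of deterministic algorithms. Under $\mu_0+xv$, let $p_n(x)$ be the probability of a given answer and let $g_n(x)=\mathbb E(\tau-\rho_n^{-3/2})_+$. Suppose that $p_n$ converges almost everywhere to a $\{0,1\}$-valued function that is not almost everywhere constant. Then for all $\alpha>0$,*
$$
\liminf_n\int_J\Big(\rho_ng_n+\frac{\alpha}{\rho_n}\,2p_n(1-p_n)\Big)dx\ \ge\ 2\sqrt{\alpha c_*}.
$$
*If $\tau\le H\rho_n^{-2}$, then also $\liminf_n\rho_n^{-1}\int_J2p_n(1-p_n)\,dx\ge2/\sqrt{\pi H}$.*

Choosing the best $v$ at each boundary point weights the surface by the $\ell_1$ norm of its normal. This is why $s_\sigma$ is a sum over arms.

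## 4 Properties of Selections

### 4.1 Existence and basic bounds

Take a uniformly shifted grid of mesh $\Delta_*/2$, and label each cell by an answer maximising $\Delta_i$ at its centre. This is a selection $\sigma_0$, and $\Delta_{\sigma_0(\mu)}(\mu)\ge\Delta_*/2$ on $\mathcal M$. So $S$ and $V_\kappa(b)$ are finite.

**Lemma 4.** *Let $\sigma$ be a selection and $P_i(\mu)=\mathbb P(\sigma(\mu)=i)$. Then $|\partial_kP_i|\le s_{\sigma,k}$ almost everywhere. Along segments in the interior of $\mathcal M$,*
$$
\mathbb P\big(\sigma(\mu)\ne\sigma(\mu+he_k)\big)\le\int_0^hs_{\sigma,k}(\mu+ue_k)\,du. \tag{2}
$$
*Moreover $S>0$.*

*Proof.* The function $P_i$ is Lipschitz, and its increments are bounded by the probability that $\sigma$ changes. This gives the first claim. The left side of (2) is Lipschitz in $h$. By the triangle inequality, its derivative is at most $s_{\sigma,k}(\mu+he_k)$ wherever it exists.

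Finally, $\mathcal M$ is convex, so $P_i$ has Lipschitz constant at most $\operatorname{ess\,sup}s_\sigma$. It vanishes on $\neg i$. Summing over $i$ gives $1\le|\mathcal I|\operatorname{diam}(\mathcal M)\operatorname{ess\,sup}s_\sigma$. ∎

### 4.2 Regularity

Call a selection *regular* if it is defined on an open neighbourhood $U$ of $\mathcal M$ and has two properties.

1. It has a *margin* $a>0$: always $\Delta_{\sigma(\mu)}(\mu)\ge a$ for all $\mu\in U$.
2. It has smooth *rates* $r_1,\dots,r_K:U\to(0,\infty)$: inequality (2) holds in $U$ with $r_k$ in place of $s_{\sigma,k}$.

We write $r=\sum_kr_k$.

**Lemma 5.** *For every $\kappa\ge0$, budget $b$ and $\eta>0$, some regular selection satisfies $\kappa t_\sigma+c_*r^2\le(V_\kappa(b)+\eta)\,b$ on $\mathcal M$.*

The proof, in Appendix C, needs no assumption on the shape of the sets $\neg i$. The case $\kappa=0$, $b=1$ shows that $\max_{\mathcal M}r$ can be made arbitrarily close to $S$.

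## 5 An Algorithm for the Replicable Setting

### 5.1 Round-and-Verify

Replacing a surface by a fine staircase preserves its $\ell_1$-weighted area. We may therefore round a selection to a grid, after which each delicate decision concerns a single arm. Randomly shifted grids were used for replicability by Impagliazzo et al. (2022). The verification step follows Karnin (2016), with a split likelihood ratio as in Wasserman et al. (2020).

The estimate of an arm's parameter is a fixed function of its sample mean. This function inverts the mean map on a neighbourhood of the means occurring in $\mathcal M$. It has two bounded derivatives and takes values in a compact subset of $\mathcal O$. To *estimate to precision $\xi$* means to use $\lceil\xi^{-2}\log^2(1/\rho)\rceil$ samples of each arm. Every step uses fresh samples.

> **Algorithm 1: Round-and-Verify.**
>
> *Input:* $\rho,\delta$; a slack $\eta\in(0,1)$; a regular selection $\sigma$; a sign test; a mesh $h$. Set $\xi_1=\rho^{2/5}$, $\xi_2=\rho^{2/3}$ and $L=\log(2/\delta)+\rho^{-1/2}$.
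>
> *Seed:* Draw $\sigma$ and an independent uniformly shifted grid of mesh $h$. Label each cell within distance $h$ of $\mathcal M$ by the value of $\sigma$ at its centre. A face between two cells with different labels is *pivotal*.
>
> 1. **Locate.** Let $\hat\mu$ be an estimate to precision $\xi_1$. If some coordinate is within $2\xi_1$ of a grid threshold, replace $\hat\mu$ by an estimate to precision $\xi_2$.
> 2. **Decide.** Suppose that exactly one coordinate $\hat\mu_k$ is within $2\xi_2$ of a threshold $y$, and that the corresponding face $F$ of the cell of $\hat\mu$ is pivotal. Use arm $k$ to run the sign test with drift $(\mu_k-y)/\ell_F$, where
> $$\ell_F=\frac{\rho}{(1+\eta)^3\,\mathsf Q\;r(\text{centre of }F)},$$
> and let $i$ be the label on the side it indicates. Otherwise let $i$ be the label of the cell of $\hat\mu$, or any answer if there is none.
> 3. **Verify.** If $\Delta_i(\hat\mu)\ge a/2$, let $w$ attain $D(\hat\mu,\neg i)$ and draw $\lceil(1+\eta)L\,T_i(\hat\mu)w_k\rceil$ samples of each arm $k$. Return $i$ if the log-likelihood ratio of $\hat\mu$ against every $\lambda\in\neg i$ is at least $L$.
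> 4. **Fall back.** Use $O(L)$ samples to form $\tilde\mu$ with $\mathbb P(\|\tilde\mu-\mu\|\ge\Delta_*/2)\le e^{-L}$. Return an answer $j$ maximising $\Delta_j(\tilde\mu)$.

Appendix D.1 explains how Step 2 turns samples into a Brownian path.

### 5.2 Sample Complexity

**Theorem 6.** *Round-and-Verify is $\delta$-correct. Fix $\eta$, $\sigma$, the sign test and a small enough $h$. Then it is $\rho$-replicable for all small enough $\rho$, and the following hold as $\rho\to0$.*

*(a) If $\mathsf T<\infty$ and $\rho\log(1/\delta)\to\kappa<\infty$, then uniformly on $\mathcal M$,*
$$
\rho\,\mathbb E_\mu[\tau]\le(1+\eta)^6\big(\kappa\,t_\sigma(\mu)+\mathsf T\mathsf Q\,r(\mu)^2\big)+o(1).
$$

*(b) If the test returns the sign of $B_1$ and $\rho^2\log(1/\delta)\to0$, then always $\rho^2\tau\le(1+\eta)^9\frac4\pi\max_{\mathcal M}r^2+o(1)$.*

The proof is in Appendix D. Take the selection from Lemma 5, take $\mathsf T\mathsf Q\le c_*+\eta$ in part (a), and let $\eta\to0$. Together with Theorem 2, this gives our main result.

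**Theorem 7.** *Let $\rho,\delta\to0$, and let $\mathcal A$ range over the $\delta$-correct, $\rho$-replicable algorithms.*

*(a) If $\rho\log(1/\delta)\to\kappa\in[0,\infty)$, then for every budget $b$,*
$$
\inf_{\mathcal A}\ \sup_{\mu\in\mathcal M}\frac{\rho\,\mathbb E_\mu[\tau]}{b(\mu)}\ \longrightarrow\ V_\kappa(b).
$$
*In particular, for $\kappa=0$ the minimax expected sample size is $(c_*+o(1))S^2/\rho$.*

*(b) If $\rho^2\log(1/\delta)\to0$, the smallest possible hard limit on the number of samples is $(4/\pi+o(1))\,S^2/\rho^2$.*

The remaining regime for the expected sample size recovers the rate of Degenne and Koolen (2019).

**Corollary 8.** *Let $\delta\to0$ and $\rho=\rho(\delta)\in(0,1]$. Then*
$$
\inf_{\mathcal A}\ \sup_{\mu\in\mathcal M}\frac{\mathbb E_\mu[\tau]}{T^*(\mu)\log(1/\delta)}\to1\quad\Longleftrightarrow\quad\rho\log(1/\delta)\to\infty .
$$

*Proof.* Since $t_\sigma\ge T^*$, we have $V_\kappa(T^*)\ge\kappa+c_*S^2/\max T^*$. If $\rho\log(1/\delta)\to\kappa<\infty$ along a subsequence, the ratio tends there to $V_\kappa(T^*)/\kappa\in(1,\infty]$.

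Conversely, label a fine shifted grid by answers minimising $T_i$ at the centres. This selection has $t_\sigma\le(1+\eta)T^*$ and bounded sensitivity, so $V_\kappa(T^*)/\kappa\to1$ as $\kappa\to\infty$. Apply Theorem 7 at level $\kappa/\log(1/\delta)$, which is eventually below $\rho$, and let $\kappa\to\infty$. The lower limit is at least one by Lemma 11 below. ∎

## 6 The Cost of Specific Problems

**Proposition 9.**

*(a) With two answers, $S=1/\operatorname{dist}(\neg1,\neg2)$ in the supremum norm. More generally,*
$$
V_\kappa(b)=\inf_P\ \operatorname{ess\,sup}\ \frac{\kappa\,(PT_1+(1-P)T_2)+c_*\|\nabla P\|_1^2}{b},
$$
*where $P:\mathcal M\to[0,1]$ is Lipschitz, equal to $0$ on $\neg1$ and to $1$ on $\neg2$.*

*(b) For the product of problems $A$ and $B$ on disjoint sets of arms, $S=S_A+S_B$.*

*(c) Let $\Gamma_m=(1+1/\log m)\log(1+m\log m)$. Every problem satisfies $S\le\Gamma_{|\mathcal I|}/\Delta_*$.*

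*(d) For Gaussian $\epsilon$ Best Arm on $[0,R]^K$ with $R\ge2\epsilon$, we have $\epsilon S=\log K+O(\log\log K)$ as $K\to\infty$.*

The proof is in Appendix E, and Table 1 follows. Degenne and Koolen (2019) observe that characteristic times add over independent problems. By (b), it is the square roots of the sample complexities that add once replicability dominates.

For example, take $K$ coins whose biases lie in a compact subinterval of $(0,1)$ containing $p_0<p_1$ in its interior. Each coin must be declared low if its bias is at most $p_0$, and high if it is at least $p_1$. Among all adaptive algorithms, the optimal hard limit is
$$
\frac{(1+o(1))\,K^2}{\pi\,(\arcsin\sqrt{p_1}-\arcsin\sqrt{p_0})^2\,\rho^2}.
$$

## 7 Conclusion

The cost of a replicable answer is the time needed to certify it plus a surface term, and one random selection governs both. Several questions remain.

- The limits are taken for a fixed problem. We do not say how small $\rho$ must be as a function of $K$.
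- Round-and-Verify takes a good selection as input. We have no efficient way to compute one in general, and no closed form for $c_*$.
- Replicability is guaranteed only on $\mathcal M$. Misspecified models, lower-dimensional classes such as linear bandits, and infinitely many answers are not covered.

## References

- A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Narayanan, S. Silwal. On the structure of replicable hypothesis testers. arXiv:2507.02842, 2025.
- L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.
- S. Baldo. Minimal interface criterion for phase transitions in mixtures of Cahn–Hilliard fluids. *Ann. Inst. H. Poincaré C*, 1990.
- K. Banihashem, M. Bateni, H. Esfandiari, S. Goudarzi, M. Hajiaghayi. Replicable composition. arXiv:2604.10423, 2026.
- A. Braides. *Approximation of Free-Discontinuity Problems*. Springer, 1998.
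- H. Chernoff. Sequential tests for the mean of a normal distribution. *Fourth Berkeley Symposium*, 1961.
- R. Deb, A. Banerjee. The cost of replicability in stochastic bandits. arXiv:2612.00944, 2026.
- R. Degenne, W. M. Koolen. Pure exploration with multiple correct answers. arXiv:1902.03475, 2019.
- R. Degenne, G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.
- H. Esfandiari, A. Kalavasis, A. Karbasi, A. Krause, V. Mirrokni, G. Velegkas. Replicable bandits. *ICLR*, 2023.
- A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- B. Ghazi, R. Kumar, P. Manurangsi. User-level differentially private learning via correlated sampling. *NeurIPS*, 2021.
- L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 2010.
- M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, C. Ye. Replicability in high dimensional statistics. arXiv:2406.02628, 2024.
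- M. Hopkins, S. Liu, C. Ye, Y. Yoshida. From generative to episodic: sample-efficient replicable reinforcement learning. arXiv:2507.11926, 2025.
- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. *STOC*, 2022.
- K. Jang, J. Komiyama, K. Yamazaki. Fixed confidence best arm identification in the Bayesian setting. *NeurIPS*, 2024.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.
- J. Komiyama, S. Ito, Y. Yoshida, S. Koshino. Replicability is asymptotically free in multi-armed bandits. arXiv:2402.07391, 2024.
- D. L. McLeish. Dependent central limit theorems and invariance principles. *Ann. Probab.*, 1974.
- L. Modica, S. Mortola. Un esempio di Γ-convergenza. *Boll. Un. Mat. Ital. B*, 1977.
- R. Poiani, M. Bernasconi, A. Celli. Pure exploration with infinite answers. arXiv:2505.22473, 2025a.
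- R. Poiani, M. Bernasconi, A. Celli. Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475, 2025b.
- L. Wasserman, A. Ramdas, S. Balakrishnan. Universal inference. *PNAS*, 2020.

## Appendix A. Proof of Lemma 1

Differentiating the likelihood ratio gives $p'(x)=\mathbb E_x[(\phi-p(x))(B_\theta-x\theta)]$. Hence $p'^2\le p(1-p)\,\mathbb E_x\theta$. Since $p$ comes arbitrarily close to both $0$ and $1$, Cauchy–Schwarz gives $1\le\int|p'|\le\sqrt{\mathsf T\mathsf Q/2}$. Thus $c_*\ge2$.

For finiteness, stop at $\theta=1\wedge\inf\{t>0:|B_t|\ge t^{1/4}\}$ and return the sign of $B_\theta$. The variable $G=\sup_{0<t\le1}|B_t-xt|/t^{1/3}$ has all moments, and its law does not depend on $x$. By symmetry it suffices to consider $x\ge1$.

For $t<\theta$ we have $xt\le(1+G)t^{1/4}$, so $\mathbb E_x\theta\le Cx^{-4/3}$. An error at time $1$ requires $G\ge x$. An earlier error requires $G\theta^{1/3}\ge x\theta+\theta^{1/4}\ge x^{1/9}\theta^{1/3}$. So the error probability is at most $\mathbb P(G\ge x^{1/9})$. Both bounds are integrable, and $c_*<\infty$.

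If $\theta\le H$, the Neyman–Pearson lemma shows that $\Phi^{-1}\circ p$ is $\sqrt H$-Lipschitz, where $\Phi$ is the standard normal distribution function. Centring at a point where $p=1/2$ gives
$$
\mathsf Q\ge H^{-1/2}\int2\Phi(1-\Phi)=2/\sqrt{\pi H}.
$$
Equality holds for $p(x)=\Phi(\sqrt Hx)$. ∎

## Appendix B. Lower Bound Proofs

Consider a sequence of $\delta_n$-correct, $\rho_n$-replicable algorithms, with $\rho_n,\delta_n\to0$, in one of two cases.

- **Case (E):** $\rho_n\log(1/\delta_n)\to\kappa$, and $\rho_n\mathbb E_\mu[\tau]\le Vb(\mu)$ on $\mathcal M$.
- **Case (H):** $\tau\le H\rho_n^{-2}$.

It suffices to show that $V\ge V_\kappa(b)$ in the first case and $H\ge\frac4\pi S^2$ in the second. We write $p_{n,i}$ and $q_n$ for the quantities of Section 2. When needed, a run is continued after stopping by pulling arm $1$.

### B.1 The limiting selection

**Lemma 10.** *Along a subsequence, the seeds can be coupled so that, for some selection $\sigma$ and every $\mu$ and $i$, we have $p_{n,i}(\mu)\to\mathbb 1\{\sigma(\mu)=i\}$ almost surely.*

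*Proof.* Given the seed, the KL divergence between the runs under $\mu$ and $\lambda$ is at most $C\|\mu-\lambda\|^2\,\mathbb E_\mu[\tau\mid\omega]$. By Pinsker's inequality,
$$
|p_{n,i}(\mu)-p_{n,i}(\lambda)|\le X:=C\|\mu-\lambda\|\,\mathbb E_\mu[\tau\mid\omega]^{1/2}.
$$
Let $f_{n,i}$ be $3p_{n,i}-1$ clipped to $[0,1]$. By (1), $|f_{n,i}-p_{n,i}|\le q_n$. Also $f_{n,i}(\mu)=f_{n,i}(\lambda)$ whenever $q_n(\mu)<1/6$ and $X<1/6$. Therefore
$$
|f_{n,i}(\mu)-f_{n,i}(\lambda)|\le3X\,\mathbb 1\{q_n(\mu)\ge1/6\}+36X^2 .
$$
The indicator has mean at most $6\rho_n$. So the first term has mean at most $C\|\mu-\lambda\|$, by Cauchy–Schwarz in case (E) and directly in case (H). The second has mean at most $C\rho_n^{-2}\|\mu-\lambda\|^2$. It disappears when we cut the segment $[\mu,\lambda]$ into arbitrarily many equal pieces. Thus
$$
\mathbb E\,|f_{n,i}(\mu)-f_{n,i}(\lambda)|\le C\|\mu-\lambda\|\quad\text{for all }n. \tag{3}
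$$

For each $j$, partition $\mathcal M$ into finitely many Borel sets of diameter at most $4^{-j}$. By (3), the $L^1$ distance from $f_n=(f_{n,i})_i$ to the $[0,1]^{\mathcal I}$-valued step functions on this partition has mean at most $C4^{-j}$. With probability at least $1-C/R$, that distance is at most $R2^{-j}$ for every $j$. These conditions define a compact subset of $L^1(\mathcal M)$, so the laws of the $f_n$ are tight.

By the theorems of Prokhorov and Skorokhod, a subsequence has copies that converge almost surely in $L^1(\mathcal M)$. Draw each seed from its conditional law given the copy. Then $\int\mathbb E|f_n-f_{n'}|\,d\mu\to0$ as $n,n'\to\infty$. The integrands are uniformly Lipschitz by (3), so they tend to zero uniformly in $\mu$. The same holds for $p_n$, because $\mathbb Eq_n\le\rho_n$.

Thin the sequence so that consecutive differences are summable. Then $p_n(\mu)$ converges almost surely for each $\mu$. Since $\mathbb Eq_n\to0$, the limit is a vertex of the simplex, which we call $\sigma(\mu)$. The map $\sigma$ is correct because $\delta_n\to0$, and Lipschitz in probability by (3). ∎

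From now on we work along this subsequence.

### B.2 The cost of certifying

The next lemma is the argument of Degenne and Koolen (2019), with Chebyshev's inequality in place of their sub-Gaussian bound. We use their Lemma 2: $D(\mu,\neg i)$ is the infimum of $\max_k\sum_j\pi_jd(\mu_k,\lambda^j_k)$ over finitely supported distributions $\sum_j\pi_j\delta_{\lambda^j}$ on $\neg i$.

**Lemma 11.** *Fix $\mu\in\mathcal M$ and $0<T<T_i(\mu)$. For $\delta$-correct algorithms, $\mathbb P_\mu(\hat\imath=i,\ \tau\le T\log(1/\delta))\to0$ as $\delta\to0$.*

*Proof.* Choose $\eta>0$ and a distribution as above whose value is at most $(1-2\eta)/T$. Let $Z_j$ be the log-likelihood ratio of $\mu$ against $\lambda^j$ after $\lfloor T\log(1/\delta)\rfloor$ rounds. The sum $\sum_j\pi_jZ_j$ has predictable part at most $(1-2\eta)\log(1/\delta)$. Its martingale part has variance $O(\log(1/\delta))$.

So with probability tending to one, $Z_j\le(1-\eta)\log(1/\delta)$ for some $j$. The event in the lemma has probability at most $\delta$ under $\lambda^j$. Its intersection with this bound on $Z_j$ therefore has probability at most $\delta^\eta$ under $\mu$. Sum over the finitely many $j$. ∎

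Lemma 10 gives $\mathbb P_\mu(\hat\imath=i)\to\mathbb P(\sigma(\mu)=i)$. Summing Lemma 11 over the answers, we obtain in case (E)
$$
\liminf_n\ \rho_n\,\mathbb E_\mu\min(\tau,\rho_n^{-3/2})\ \ge\ \kappa\,t_\sigma(\mu)\quad\text{for all }\mu\in\mathcal M. \tag{4}
$$

### B.3 Proof of Lemma 3

We may assume that the integrals converge to a finite limit $E$.

**Truncation.** Fix $H>0$ and $N_n=\lfloor H\rho_n^{-2}\rfloor$. Let $\phi_n$ indicate that the given answer is returned by time $N_n$, and let $f_n(x)$ be its mean under $\mu_0+xv$. Markov's inequality gives $|f_n-p_n|\le g_n/(N_n-\rho_n^{-3/2})$, so
$$
\rho_n^{-1}\int_J|f_n-p_n|\le E/H+o(1). \tag{5}
$$
Along a subsequence, $f_n$ therefore has the same almost everywhere limit as $p_n$. Replacing $v$ by $-v$ if needed, there are $x_0<x_1$ in $J$ with $f_n(x_0)\to0$ and $f_n(x_1)\to1$.

**Locating a transition.** The first $N_n$ rounds under $x$ and under $x'$ have KL divergence at most $C(x-x')^2/\rho_n^2$. So $f_n$ is $(C/\rho_n)$-Lipschitz. Let $\mathcal Z_n=\{x\in[x_0,x_1]:f_n(x)=1/2\}$. Around each point of $\mathcal Z_n$, an interval of length $c\rho_n$ has $f_n\in[1/4,3/4]$. Since $\int_Jf_n(1-f_n)=O(\rho_n)$, a bounded number of intervals of length $\rho_n$ cover $\mathcal Z_n$.

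Along a subsequence, $\mathcal Z_n$ then splits into a fixed number of clusters of diameter $O(\rho_n)$, whose mutual distances divided by $\rho_n$ tend to infinity. The same is true of their distances to $x_0$ and $x_1$. Otherwise the KL bound would keep $f_n(x_0)$ away from $0$, or $f_n(x_1)$ away from $1$.

Across some cluster, $f_n-1/2$ changes from negative to positive. Choose $y_n$ in it. There is an $R$ such that for each $x>R$ and all large $n$,
$$
f_n(y_n-\rho_nx)\le\tfrac12\le f_n(y_n+\rho_nx). \tag{6}
$$

**Passing to a sign test.** Work under $\mu_0+y_nv$. Let $\zeta_j$ be the $j$th observation, standardised and multiplied by $v_k$, where $k$ is the arm pulled. Whatever the sampling rule, these are martingale differences with conditional variance one and bounded conditional fourth moments. For every such array, the process $B^n_t=\rho_n\sum_{j\le t/\rho_n^2}\zeta_j$ converges in law to Brownian motion on $[0,H]$ (McLeish, 1974). Along a subsequence,
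$$
\big(B^n,\ \rho_n^2\min(\tau,N_n),\ \phi_n\big)\Rightarrow(B,\theta,\phi).
$$

The same limit theorem applies after time $t$, conditionally on any sequence of histories. Hence the increments of $B$ after $t$ are independent of the pair formed by $B|_{[0,t]}$ and $\mathbb 1\{\theta\le t,\phi=j\}$. This follows first when $t$ is not an atom of $\theta$, and then for all $t$ by right-continuity. So $(\theta,\phi)$ is a randomised sequential rule for $B$.

Fix $x\in\mathbb R$ and compare $y_n+\rho_nx$ with $y_n$. The log-likelihood ratio of round $j$ is
$$
(\rho_nx+O(\rho_n^2))\,\zeta_j-\rho_n^2x^2/2+O(\rho_n^3),
$$
with predictable error terms. So the likelihood ratio of $N_n$ rounds converges, jointly with the triple above, to $e^{xB_H-x^2H/2}$. These ratios and their limit have mean one, which makes them uniformly integrable. It follows that
$$
p(x):=\mathbb P_x(\phi=1)=\lim_nf_n(y_n+\rho_nx),\qquad \mathbb E_x\theta\le\liminf_n\rho_n^2\,g_n(y_n+\rho_nx).
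$$

Fatou's lemma and (5) now give $\mathsf T+\alpha\mathsf Q\le E+2\alpha E/H$. By (6), the error of the limiting rule is at most $2p(1-p)$ outside $[-R,R]$, so the rule is a sign test. Hence $2\sqrt{\alpha c_*}\le E(1+2\alpha/H)$. Letting $H\to\infty$ proves the first claim.

For the second claim, use the given $H$, so that $f_n=p_n$. The same construction gives a sign test with $\theta\le H$ whose $\mathsf Q$ is at most the lower limit in question. Lemma 1 concludes. ∎

### B.4 From lines to surfaces

We use two facts about the distributional derivatives of an indicator function (Ambrosio et al., 2000, Section 3.11 and Theorems 3.59 and 3.61).

- **Slicing.** For a measurable set $A$ and an open set $W$, the total variation $|D_v\mathbb 1_A|(W)$ equals $\|v\|_2\int_{v^\perp}n_y\,dy$. Here $n_y$ is the essential variation of $x\mapsto\mathbb 1_A(y+xv)$ on $\{x:y+xv\in W\}$.
- **De Giorgi's theorem.** If $A$ has finite perimeter in $W$, then $|D\mathbb 1_A|$ is carried there by the points at which $A$ has Lebesgue density $1/2$.

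Let $g_n(\mu)=\mathbb E_\mu[(\tau-\rho_n^{-3/2})_+\mid\omega]$. In case (E), fix $\alpha>0$ and put $\mathcal E_n=\rho_ng_n+\alpha q_n/\rho_n$ and $c_0=2\sqrt{\alpha c_*}$. In case (H), put $\mathcal E_n=q_n/\rho_n$ and $c_0=2/\sqrt{\pi H}$.

**Lemma 12.** *For every open cube $Q\subset\mathcal M$, we have $c_0\int_Qs_\sigma\le\liminf_n\mathbb E\int_Q\mathcal E_n$.*

*Proof.* Let $A_i=\{\mu:\sigma(\mu)=i\}$. By Fubini, almost every outcome of the seeds has $p_{n,i}\to\mathbb 1_{A_i}$ almost everywhere. Fix such an outcome with $\liminf\int_Q\mathcal E_n<\infty$. Along a subsequence attaining this lower limit, the measures $\mathcal E_n\,d\mu$ converge weakly on $\overline Q$ to a measure $\Lambda$.

Fix $i$, a vector $v\in\{-1,1\}^K$ and an open set $W\subseteq Q$. On almost every line in direction $v$, Lemma 3 and (1) charge at least $c_0$ to each interval on which $\mathbb 1_{A_i}$ is not almost everywhere constant. The supremum of the number of disjoint such intervals is the essential variation. Fatou's lemma and slicing give
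$$
c_0\,|D_v\mathbb 1_{A_i}|(W)\le\Lambda(\overline W).
$$
The sign vectors span $\mathbb R^K$, so $A_i$ has finite perimeter in $Q$. Shrinking $W$ to an arbitrary compact set shows that $c_0|D_v\mathbb 1_{A_i}|\le\Lambda$ as measures on $Q$.

Write $D\mathbb 1_{A_i}=\psi_i\Lambda$. Then $c_0|\langle\psi_i,v\rangle|\le1$ for all sign vectors $v$, that is, $c_0\|\psi_i\|_1\le1$ almost everywhere for $\Lambda$. At any point, at most two of the disjoint sets $A_i$ have density $1/2$. So at almost every point at most two of the $\psi_i$ are non-zero, and
$$
\frac{c_0}2\sum_{i,k}|D_k\mathbb 1_{A_i}|(Q)\le\Lambda(\overline Q)=\liminf_n\int_Q\mathcal E_n. \tag{7}
$$

For compact $Q'\subset Q$ and small $h$, slicing in direction $e_k$ gives
$$
\frac1h\int_{Q'}\mathbb 1\{\sigma(\mu)\ne\sigma(\mu+he_k)\}\,d\mu\le\frac12\sum_i|D_k\mathbb 1_{A_i}|(Q).
$$
Take expectations, let $h\to0$ using Fatou's lemma, let $Q'$ increase to $Q$, and sum over $k$. Then apply (7) and Fatou's lemma in $n$. ∎

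### B.5 Proof of Theorem 2

In case (E), Lemma 12 and (4) give, for every cube $Q$,
$$
2\sqrt{\alpha c_*}\int_Qs_\sigma\le\int_Q(Vb-\kappa t_\sigma+\alpha).
$$
By Lebesgue differentiation, $\kappa t_\sigma+2\sqrt{\alpha c_*}\,s_\sigma-\alpha\le Vb$ almost everywhere, for all rational $\alpha>0$. The supremum over $\alpha$ yields $\kappa t_\sigma+c_*s_\sigma^2\le Vb$. Thus $V\ge V_\kappa(b)$.

In case (H), the same argument gives $2s_\sigma/\sqrt{\pi H}\le1$ almost everywhere. Thus $H\ge\frac4\pi S^2$. ∎

## Appendix C. Proof of Lemma 5

Start from a selection $\sigma$ within $\eta/2$ of the infimum defining $V_\kappa(b)$.

**Creating a margin.** We use a logarithmic cut-off. For small $a>0$, let $\log R$ be uniform on $[\log a,\log\sqrt a]$. Take $R$, $\sigma$ and the grid selection $\sigma_0$ to be independent. Set $\sigma_1(\mu)=\sigma(\mu)$ if $\Delta_{\sigma(\mu)}(\mu)\ge R$, and $\sigma_1(\mu)=\sigma_0(\mu)$ otherwise. This selection has margin $a$ on $\mathcal M$.

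Since $P_i$ vanishes on $\neg i$, we have $P_i\le C\Delta_i$. So $\sigma(\mu)$ is replaced with probability $O(\sqrt a)$, and $t_{\sigma_1}\le t_\sigma+O(\sqrt a)$.

Suppose that $\sigma(\mu)=\sigma(\lambda)=i$ but $\sigma_1(\mu)\ne\sigma_1(\lambda)$. There are two possibilities.

- Both values are replaced and $\sigma_0(\mu)\ne\sigma_0(\lambda)$. This has probability at most $C\sqrt a\,\|\mu-\lambda\|$.
- $R$ lies between $\Delta_i(\mu)$ and $\Delta_i(\lambda)$. Let $z$ be the smaller of the two. The probability is zero if $z=0$, and otherwise at most $Cz\cdot2\|\mu-\lambda\|/(z\log(1/a))$.

Hence $s_{\sigma_1,k}\le s_{\sigma,k}+O(1/\log(1/a))$ uniformly. As $s_\sigma$ is bounded, the objective grows by at most $\eta/4$ for small $a$.

**Smoothing.** Let $Y$ be independent, with a smooth density compactly supported in the interior of $\mathcal M$. For small $\gamma>0$, put
$$
\mu'=(1-\gamma)\mu+\gamma Y,\qquad\sigma_2(\mu)=\sigma_1(\mu'),\qquad r_k(\mu)=\gamma+\mathbb E\,s_{\sigma_1,k}(\mu').
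$$
By convexity, $\mu'$ is interior to $\mathcal M$ for all $\mu$ in a neighbourhood of $\mathcal M$. The $r_k$ are smooth, being convolutions, and they are rates for $\sigma_2$ by (2). Since $\|\mu'-\mu\|=O(\gamma)$, the margin is at least $a/2$ for small $\gamma$.

Near $\mathcal M$, the function $T_i$ is uniformly continuous on $\{\Delta_i\ge a/2\}$. By Jensen's inequality, uniformly as $\gamma\to0$,
$$
\kappa t_{\sigma_2}(\mu)+c_*r(\mu)^2\le\mathbb E\big[\kappa t_{\sigma_1}(\mu')+c_*s_{\sigma_1}(\mu')^2\big]+o(1).
$$
The point $\mu'$ has a density, so the essential supremum for $\sigma_1$ bounds the right side. Uniform continuity and positivity of $b$ complete the proof. ∎

## Appendix D. Algorithm Analysis

Choose $h$ so small that the following hold.

- The $3h$-neighbourhood of $\mathcal M$ lies in $U\cap\mathcal O^K$, and $6h\le a$.
- In that neighbourhood, each $r_k$ changes by a factor at most $1+\eta$ over distance $3h$.
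- The label $i_\mu$ of the cell containing $\mu$ satisfies $\mathbb E\,T_{i_\mu}(\mu)\le(1+\eta)t_\sigma(\mu)$ on $\mathcal M$.

The last condition can be met because $\mathbb P(i_\mu\ne\sigma(\mu))=O(h)$, the margin bounds $T_{i_\mu}(\mu)$, and $t_\sigma\ge\min T^*>0$. All estimates below are uniform in $\mu\in\mathcal M$.

### D.1 Running a sign test on one arm

Draw batches of $m=\lceil\rho^{-8/5}\rceil$ samples of arm $k$. From each batch compute the parameter estimate $\check\mu_k$ and
$$
Y=\sqrt m\,(\check\mu_k-y)+\sqrt\eta\,G,
$$
where $G$ is a private standard Gaussian.

By Taylor's formula, $\sqrt m(\check\mu_k-\mu_k)$ is within $C/\sqrt m$ in $L^1$ of the standardised batch sum. A standardised sum of $m$ i.i.d. variables is within Wasserstein distance $\mathbb E|\zeta|^3/\sqrt m$ of the standard Gaussian, where $\zeta$ is one standardised summand (Goldstein, 2010). Adding $\sqrt\eta\,G$ turns a Wasserstein distance $W$ into a total variation distance of at most $W/\sqrt{2\pi\eta}$. So $Y$ is within $C/\sqrt m$ in total variation of $\mathcal N(\sqrt m(\mu_k-y),1+\eta)$.

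Put $\Delta t=m\ell_F^2/(1+\eta)$. Use the values $Y\sqrt{\Delta t/(1+\eta)}$ as increments over time steps of length $\Delta t$, join them by Brownian bridges, and run the test on this path. For exactly Gaussian $Y$, the path is a Brownian motion with drift $(\mu_k-y)/\ell_F$.

The test reads $O(\rho^{-2/5})$ batches. It can therefore be coupled with the ideal test so that they differ with probability $O(\rho^{2/5})$. The number of samples used is at most
$$
(1+\eta)\,\theta/\ell_F^2+m=O(\rho^{-2}). \tag{8}
$$

### D.2 Correctness and verification

If the candidate $i$ is wrong, then $\mu\in\neg i$. By Markov's inequality, Step 3 returns it with probability at most $e^{-L}$. Step 4 is correct whenever $\|\tilde\mu-\mu\|<\Delta_*/2$. The total error is at most $2e^{-L}\le\delta$.

Call a run *accurate* if each estimate in Step 1 is within its stated precision. By Chernoff's bound this fails with probability $O(\rho^3)$. In an accurate run, the margin gives $\Delta_i(\hat\mu)\ge a/2$.

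Let $n_k=O(L)$ be the sample sizes in Step 3. Let $\Sigma_k$ be the sum of those samples of arm $k$, centred at their true mean. The log-likelihood ratio is affine in the samples, with bounded coefficients. So in an accurate run it is, for every $\lambda\in\neg i$, at least
$$
\sum_kn_kd(\hat\mu_k,\lambda_k)-C\xi_1L-C\sum_k|\Sigma_k|\ \ge\ (1+\eta-C\xi_1)L-C\sum_k|\Sigma_k| .
$$
By Chernoff's bound, verification fails with probability at most $Ce^{-cL}=O(\rho^3)$. Thus the algorithm returns its candidate except with probability $O(\rho^3)$.

### D.3 Replicability

Let $u_k$ be $\mu_k$ minus the nearest grid threshold, and let $F_k$ be the corresponding face of the cell of $\mu$. The $u_k$ are independent and uniform on $[-h/2,h/2]$. Call $k$ *close* if $|u_k|\le3\xi_2$. Some coordinate is close with probability $O(\rho^{2/3})$, and two are close with probability $O(\rho^{4/3})$.

Consider an accurate run with at most one close coordinate, and let $\rho$ be small enough that $3\xi_2\le\xi_1$. Steps 1 and 2 then have three properties.

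- If no test is run, the candidate is $i_\mu$.
- A test can be run only at a pivotal face $F_k$ with $k$ close.
- That test is certainly run if, in addition, $|u_k|\le\xi_2$.

Given the grid, $F_k$ is pivotal with probability at most $(1+\eta)h\,r_k(\mu)$. Its width $\ell_k=\ell_{F_k}$ satisfies
$$
(1+\eta)^{-4}\le\ell_k\,\mathsf Q\,r(\mu)/\rho\le(1+\eta)^{-2}. \tag{9}
$$
Fix the other $u_j$ and put $x_k=u_k/\ell_k$. Smoothness of $r$ gives $dx_k/du_k=(1+O(\xi_2))/\ell_k$ while $k$ is close. Hence for every $f\ge0$,
$$
\sum_k\mathbb E\Big[\mathbb 1\{k\text{ close},\,F_k\text{ pivotal}\}\frac{f(x_k)}{\ell_k}\Big]\le(1+\eta+o(1))\,r(\mu)\int_{\mathbb R}f. \tag{10}
$$

Replacing the tests by ideal ones affects an event of probability $O(\rho^{2/3}\rho^{2/5})=o(\rho)$. For $|u_k|\le\xi_2$, two candidates differ only if the two tests disagree. For $\xi_2<|u_k|\le3\xi_2$, they differ only if a test errs. So apply (10) to
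$$
f(x)=2p(x)(1-p(x))+2\,|p(x)-\mathbb 1\{x>0\}|\;\mathbb 1\{|x|\ge c\rho^{-1/3}\},
$$
whose integral is $\mathsf Q+o(1)$. With (9) and Section D.2, the total probability of disagreement is at most $\rho/(1+\eta)+o(\rho)$. This is below $\rho$ for small $\rho$.

### D.4 Proof of the bounds in Theorem 6

The second estimate in Step 1 is made with probability $O(\xi_1)$. So the expected cost of that step is
$$
O\big((\rho^{-4/5}+\rho^{2/5-4/3})\log^2(1/\rho)\big)=o(1/\rho).
$$

In Step 2, the exceptional events of Section D.3 have probability $o(\rho)$. By (8) they contribute $o(1/\rho)$. The term $m$ in (8) contributes $O(\rho^{2/3-8/5})=o(1/\rho)$. Applying (10) with $f(x)=\mathbb E_x\theta$, and then (9), bounds the rest by
$$
(1+o(1))(1+\eta)^6\,\mathsf T\mathsf Q\,r(\mu)^2/\rho .
$$

Steps 3 and 4 always cost $O(L)$. With probability $1-o(1)$, the run is accurate, the candidate is $i_\mu$ and Step 4 is not reached. Their expected cost is therefore at most $(1+\eta)^2t_\sigma(\mu)L+o(L)$. Since $\rho L\to\kappa$, part (a) follows.

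For part (b), Steps 1, 3 and 4 always cost $o(\rho^{-2})$. We have $\theta=1$ and $\mathsf Q=2/\sqrt\pi$. Every pivotal face satisfies $1/\ell_F\le(1+\eta)^4\mathsf Q\max_{\mathcal M}r/\rho$. Substituting in (8) proves the claim. ∎

## Appendix E. Sensitivities

This appendix proves Proposition 9.

### E.1 Two answers

For any selection, $P=P_1$ satisfies the stated constraints, and $s_\sigma\ge\|\nabla P\|_1$ almost everywhere by Lemma 4. Conversely, given $P$, draw one uniform variable $Z\in(0,1)$ and answer $1$ exactly where $P(\mu)>Z$. This selection has $s_\sigma=\|\nabla P\|_1$ almost everywhere, which proves the formula for $V_\kappa(b)$.

On a convex body, $\operatorname{ess\,sup}\|\nabla P\|_1$ is the Lipschitz constant of $P$ for the supremum norm. It is at least $1/\operatorname{dist}(\neg1,\neg2)$, and $P=\min(1,\Delta_1/\operatorname{dist}(\neg1,\neg2))$ attains this value.

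### E.2 Independent problems

Pairing two selections shows that $S\le S_A+S_B$. For the converse, take a regular selection $(\sigma_A,\sigma_B)$ for the product with $r^A+r^B\le S+\eta$. Here $r^A$ and $r^B$ sum the rates over the two groups of arms.

For any independent random $Y\in\mathcal M_B$, the map $\sigma_A(\cdot,Y)$ is a selection for $A$. Hence $\max_x\mathbb E\,r^A(x,Y)\ge S_A$. By the minimax theorem for continuous games on compact sets, some random $X\in\mathcal M_A$ has $\mathbb E\,r^A(X,y)\ge S_A$ for all $y$. Then $\sigma_B(X,\cdot)$ is a selection for $B$ with sensitivity at most $S+\eta-S_A$. Let $\eta\to0$.

### E.3 Logarithmic upper bounds

We use the perturbed leader (Kalai and Vempala, 2005), a close relative of the replicable exponential mechanism of Ghazi et al. (2021). Given scores $z_1,\dots,z_m$, select the index maximising $z_i+Z_i$. The $Z_i$ are independent with density $f(u)\propto e^{-\beta u}$ on $[0,\epsilon]$, where $e^{\beta\epsilon}=1+m\log m$. Their survival function $\bar F$ satisfies $f\le\beta\bar F+\beta/(m\log m)$.

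Let $G_i=\max_{j\ne i}(z_j+Z_j)-z_i$. Index $i$ wins with probability $\mathbb E\bar F(G_i)$. Moving $z_i$ alone changes the winner at rate $\varrho_i=\mathbb Ef(G_i)$. This rate is continuous in $z$, because $G_i$ has no atoms. Moreover
$$
\sum_i\varrho_i\le\beta\,(1+1/\log m)=\Gamma_m/\epsilon .
$$
The choice $z=\mu$ gives a selection for $\epsilon$ Best Arm, so $\epsilon S\le\Gamma_K=\log K+\log\log K+O(1)$.

For part (c), take $z_i=\Delta_i(\mu)$ and $\epsilon=\Delta_*$. The winner has $\Delta_i(\mu)>0$ almost surely, so it is correct. Almost everywhere, $s_\sigma\le\sum_i\varrho_i\|\nabla\Delta_i\|_1\le\Gamma_{|\mathcal I|}/\Delta_*$.

### E.4 Lower bound for the best arm

Let $K$ be large, and define $\beta>0$ by $1+e^{\beta\epsilon}=(K-1)/(2\log K)$. Draw the coordinates of $\mu$ independently with density $f(u)\propto e^{-\beta u}$ on $[0,2\epsilon]$. Then $f(0)\le2\beta$, and each coordinate exceeds $\epsilon$ with probability $2\log K/(K-1)$.

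For any selection, integration by parts gives
$$
\mathbb E\,\partial_kP_k(\mu)\ge\beta\,\mathbb EP_k(\mu)-f(0)\,\mathbb E[P_k(\mu)\mid\mu_k=0].
$$
When $\mu_k=0$, arm $k$ is correct only if no other coordinate exceeds $\epsilon$. That event has probability at most $K^{-2}$. Summing over $k$ and using Lemma 4,
$$
\operatorname{ess\,sup}s_\sigma\ \ge\ \sum_k\mathbb E\,\partial_kP_k\ \ge\ \beta\,(1-2/K)\ =\ \frac{\log K-\log\log K-O(1)}{\epsilon}.
$$
This completes part (d). ∎
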